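\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\core}{\widetilde{\mathcal{Z}}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IBE}{\mathrm{IBE}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\ecore}{\varepsilon_{\mathrm{core}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\eapprox}{\varepsilon_{\mathrm{approx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Global Planning in Large MDPs\\ via Averaged Bellman Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

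\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Neu and Okolo on global planning in discounted Markov decision processes with linear features and a core set of state-action pairs. The algorithm, the assumptions and all constants are unchanged. We show that the average of the computed value functions nearly satisfies the Bellman optimality inequality up to an additive constant, and therefore gives an upper bound on the return of every policy. The inner loop of the algorithm keeps this bound close to the return of the output policy. The argument needs no duality gap and no decomposition of the suboptimality into regrets. It also shows that the Q-approximation error in the guarantee can be replaced by the inherent Bellman error, with no loss of a horizon factor.
\end{abstract}

\section{Introduction}
A global planner for a large Markov decision process (MDP) queries a simulator offline and returns a policy that can then be executed without it. \citet{NO23} gave such a planner for linear function approximation, under the condition that all feature vectors lie near the convex hull of the features of a small core set. Its output is a single softmax policy, and its number of queries does not depend on the number of states.

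Their analysis belongs to a line of work that treats the linear program of \citet{Man60} as a saddle-point problem \citep{WC16,CCBG20}. It forms a Lagrangian in four variables and a \emph{dynamic duality gap}, measured against a fixed primal comparator and two sequences of dual comparators. The gap is related to the suboptimality of the output and is then split into regrets. Later work on offline learning in linear MDPs streamlined this scheme by passing to a Lagrangian in three variables \citep{GNOP23,HT24,NO24}.

In this paper we replace the scheme with the verification argument of dynamic programming: a function $V$ satisfying $r+\gamma PV\le V+c$ bounds the return of every policy. We apply this to the averages $\bar Q$ and $\bar V$ of the value estimates of the algorithm. Up to error terms, its three updates give the three inequalities
\[
 \bar Q\le \bar V,\qquad r+\gamma P\bar V\le \bar Q+\bar c,\qquad
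 (1-\gamma)\ip{\nu_0}{\bar V}+\bar c\le\text{expected return of the output},
\]
for a single number $\bar c$. The first two hold because a probability that is updated multiplicatively cannot grow beyond one. The third is the guarantee of gradient descent. The theorem follows by chaining them, and the optimal policy appears only in this last step.

The closest earlier argument, and the shortest we know of, is the three-player decomposition of \citet{HT24}, which is given for a different algorithm in exactly linear MDPs. Section~\ref{sec:disc} compares it with ours. Our ingredients are classical. Running multiplicative weights over constraints, so that an averaged solution becomes nearly feasible, is the method of \citet{PST95} as presented by \citet{AHK12}. That softmax updates implicitly average Q-functions was exploited by \citet{AGK12} and \citet{VKS20}. Bellman constraints were extended from a core set by \citet{LBS18} and \citet{SS20}. Comparing each inner loop with the value function of the current policy is an idea of \citet{NO23}, which we keep.

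\paragraph{Notation.}
Functions on finite sets are treated as vectors, and inequalities between them are pointwise. A number also stands for the corresponding constant function, and a function $V$ of the state also stands for $(x,a)\mapsto V(x)$. We write $\mathbf e_z$ for a coordinate vector and $\KL(p\|q)=\sum_i p(i)\log(p(i)/q(i))\ge0$ for the relative entropy. We set $0\cdot\infty=0$.

\section{Preliminaries}
Consider an MDP with finite state space $\X$, finite action space $\A$, set of pairs $\Z=\X\times\A$, rewards $r:\Z\to[0,1]$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\nu_0$. For a stationary policy $\pi$, put
\[
 (PV)(z)=\sum_{y}P(y|z)V(y),\qquad (M^\pi Q)(x)=\sum_a\pi(a|x)Q(x,a).
\]
Let $z_k=(x_k,a_k)$ be the trajectory of $\pi$ started from $x_0\sim\nu_0$. The occupancy measure of $\pi$ is the distribution $\mu^\pi(z)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(z_k=z)$, and its normalized return is $\rho(\pi)=\ip{\mu^\pi}{r}$. We denote an optimal policy by $\pi^*$ and its occupancy measure by $\mu^*$. The \emph{Bellman residual} of $Q:\Z\to\mathbb R$ is
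\[
 \delta^\pi(Q)=r+\gamma PM^\pi Q-Q.
\]

We use two textbook facts about MDPs \citep{Put94}. First, the action-value function $Q^\pi$ satisfies
\begin{equation}\label{eq:bellman}
 \delta^\pi(Q^\pi)=0\qquad\text{and}\qquad(1-\gamma)\ip{\nu_0}{M^\pi Q^\pi}=\rho(\pi).
\end{equation}
Second, for every policy $\pi$ and every $V:\X\to\mathbb R$,
\begin{equation}\label{eq:verify}
 \rho(\pi)=(1-\gamma)\ip{\nu_0}{V}+\ip{\mu^\pi}{r+\gamma PV-V}.
\end{equation}
To see this, take expectations in $V(x_0)+\sum_{k\ge0}\gamma^k\bigl(\gamma V(x_{k+1})-V(x_k)\bigr)=0$ and multiply by $1-\gamma$.

\section{Bellman inequalities for large MDPs with linear function approximation}
Let $\varphi:\Z\to\mathbb R^d$ be a feature map with $\|\varphi(z)\|_2\le R$, and let $\Phi$ be the matrix with rows $\varphi(z)$. Parameters range over the ball $\ball=\{\theta\in\mathbb R^d:\|\theta\|_2\le D\}$. The following assumption and definition are those of \citet{NO23}, who write $D_\gamma$ for $D$.

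\begin{assumption}[Approximate core set]\label{ass:core}
There are a set $\core\subseteq\Z$ of $m$ pairs and a stochastic matrix $B\in\mathbb R^{\Z\times\Z}$, with all rows supported on $\core$, such that $\Phi=B\Phi+\Delta_{\mathrm{core}}$. The Euclidean norm of row $z$ of $\Delta_{\mathrm{core}}$ is denoted by $\ecore(z)$.
\end{assumption}

Thus $Bf$ depends only on the values of $f$ on $\core$. Distributions on $\core$ are extended to $\Z$ by zero.

\begin{definition}[Approximation errors]
The Q-approximation error of a policy $\pi$ and the inherent Bellman error are
\[
 \varepsilon_\pi=\min_{\theta\in\ball}\|Q^\pi-\Phi\theta\|_\infty,\qquad
 \IBE=\sup_\pi\,\sup_{\theta\in\ball}\,\min_{\theta'\in\ball}\|r+\gamma PM^\pi\Phi\theta-\Phi\theta'\|_\infty .
\]
\end{definition}

The assumption and the inherent Bellman error enter the proof of the theorem only through the next lemma. It extends an upper bound on a residual from the core set to all of $\Z$.

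\begin{lemma}\label{lem:core}
For every policy $\pi$ and every $\theta\in\ball$, the residual $\delta=\delta^\pi(\Phi\theta)$ satisfies $\delta\le B\delta+2\,\IBE+2D\ecore$.
\end{lemma}
\begin{proof}
By the definition of $\IBE$,
\begin{equation}\label{eq:split}
 \delta=\Phi(\theta'-\theta)+\xi\qquad\text{for some $\theta'\in\ball$ and $\|\xi\|_\infty\le\IBE$.}
\end{equation}
Hence $\delta-B\delta=\Delta_{\mathrm{core}}(\theta'-\theta)+(\xi-B\xi)$. The first term is at most $2D\ecore$ by Cauchy--Schwarz, and the second is at most $2\,\IBE$.
\end{proof}

\section{Algorithm and main results}
We recall the planner of \citet{NO23}. Its inputs are step sizes $\alpha,\beta,\eta>0$, integers $T,K\ge1$, a point $\theta_0\in\ball$ and a distribution $\lambda_1$ on $\core$. The first policy $\pi_1$ is uniform. Round $t=1,\dots,T$ consists of three steps, and each draw uses fresh randomness.
\begin{enumerate}
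\item \emph{Inner loop.} Set $\theta^{(1)}=\theta_{t-1}$. For $i=1,\dots,K$, draw $x^0\sim\nu_0$ and $a^0\sim\pi_t(\cdot|x^0)$, then $z\sim\lambda_t$, $x'\sim P(\cdot|z)$ and $a'\sim\pi_t(\cdot|x')$. With $\Pi_\ball$ denoting Euclidean projection, put
\[
 g_i=(1-\gamma)\varphi(x^0,a^0)+\gamma\varphi(x',a')-\varphi(z),\qquad
 \theta^{(i+1)}=\Pi_\ball\bigl(\theta^{(i)}-\alpha g_i\bigr).
\]
Then set $\theta_t=\frac1K\sum_{i=1}^K\theta^{(i)}$, $Q_t=\Phi\theta_t$ and $V_t=M^{\pi_t}Q_t$.
\item \emph{Core weights.} Draw $z$ uniformly from $\core$ and $y\sim P(\cdot|z)$, and put
\[
 h_t=m\bigl(r(z)+\gamma V_t(y)-Q_t(z)\bigr)\mathbf e_z,\qquad \lambda_{t+1}\propto\lambda_t\exp(\eta h_t).
\]
\item \emph{Policy.} Put $\pi_{t+1}(\cdot|x)\propto\pi_t(\cdot|x)\exp\bigl(\beta Q_t(x,\cdot)\bigr)$ for every $x$.
\end{enumerate}
The output is $\piout=\pi_J$, where $J$ is uniform on $\{1,\dots,T\}$ and independent of the run. The policy $\pi_t$ is stored as the vector $\sum_{s<t}\theta_s$, and policies and values are evaluated only at sampled states. The simulator is queried $T(K+1)$ times.

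\begin{theorem}[\citealp{NO23}]\label{thm:main}
Let Assumption~\ref{ass:core} hold and put $\lambda^*=B^{\mathsf T}\mu^*$. Then
\[
 \E\bigl[\ip{\mu^*-\mu^{\piout}}{r}\bigr]\le\eopt+\eapprox,
\]
where
\begin{align*}
 \eopt&=\frac{\KL(\lambda^*\|\lambda_1)}{\eta T}+\frac{\log|\A|}{\beta T}+\frac{2D^2}{\alpha K}
 +\frac{\eta m^2(1+2RD)^2}{2}+\frac{\beta R^2D^2}{2}+2\alpha R^2,\\
 \eapprox&=2\,\E[\varepsilon_{\piout}]+2\,\IBE+2D\ip{\mu^*}{\ecore}.
\end{align*}
Given $\varepsilon>0$, the inputs can be tuned, with $K=T/(m^2\log(m|\A|))$ up to rounding, so that $\eopt\le\varepsilon$ and the number of queries is
\[
 O\!\left(\frac{m^2R^4D^4\log(m|\A|)}{\varepsilon^4}\right).
\]
\end{theorem}

The error bound holds for all values of the parameters. The $O(\cdot)$ expression is read with the conventions $\varepsilon\le1$, $m|\A|\ge2$ and $RD\ge1$. These are implicit in the original statement, where $1+2RD$ is absorbed into $O(RD)$. Section~\ref{sec:disc} shows that the resulting guarantee on the policy also holds when $RD<1$.

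\section{Analysis}\label{sec:analysis}
Denote the residual in round $t$ and its mean under the core weights by
\[
 \delta_t=r+\gamma PV_t-Q_t,\qquad c_t=\ip{\lambda_t}{\delta_t}.
\]
A bar denotes the average over rounds and over the randomness of the run, as in $\bar V=\frac1T\sum_{t=1}^T\E[V_t]$. By linearity, $\bar\delta=r+\gamma P\bar V-\bar Q$. With $H=1+2RD$, put
\[
 e_\alpha=\frac{2D^2}{\alpha K}+2\alpha R^2,\qquad
 e_\beta=\frac{\log|\A|}{\beta T}+\frac{\beta R^2D^2}{2},\qquad
 e_\eta=\frac{\eta m^2H^2}{2},
\]
so that $\eopt=e_\alpha+e_\beta+e_\eta+\KL(\lambda^*\|\lambda_1)/(\eta T)$. Finally, for $z\in\core$ let
\[
 \ell(z)=\frac1{\eta T}\,\E\left[\log\frac{\lambda_{T+1}(z)}{\lambda_1(z)}\right],
\]
with $\ell(z)=+\infty$ if $\lambda_1(z)=0$.

We first read off two pointwise inequalities from the multiplicative updates. The computation is the usual one for exponential weights \citep{CBL06}.

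\begin{lemma}\label{lem:weights}
We have $\bar Q-\bar V\le e_\beta$ on $\Z$, and $\bar\delta\le\bar c+e_\eta+\ell$ on $\core$.
\end{lemma}
\begin{proof}
Consider any distributions $p_{t+1}\propto p_t\exp(\tau f_t)$ with $\tau>0$ and $\|f_t\|_\infty\le G$. The function $\psi(s)=\log\ip{p_t}{\exp(sf_t)}$ has $\psi(0)=0$ and $\psi'(0)=\ip{p_t}{f_t}$. Its second derivative is the variance of $f_t$ under a tilted distribution, so it is at most $G^2$. Hence, on the support of $p_1$,
\[
 \log\frac{p_{t+1}}{p_t}=\tau f_t-\psi(\tau)\ge\tau\bigl(f_t-\ip{p_t}{f_t}\bigr)-\frac{\tau^2G^2}{2}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:mw}
 \frac1T\sum_{t=1}^T\bigl(f_t-\ip{p_t}{f_t}\bigr)\le\frac1{\tau T}\log\frac{p_{T+1}}{p_1}+\frac{\tau G^2}{2}.
\end{equation}

For the first claim, take $p_t=\pi_t(\cdot|x)$, $f_t=Q_t(x,\cdot)$ and $\tau=\beta$. Since $\theta_t\in\ball$, we may use $G=RD$. Here $\ip{p_t}{f_t}=V_t(x)$ and $p_{T+1}/p_1\le|\A|$, so the expectation of \eqref{eq:mw} gives the claim.

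For the second, take $p_t=\lambda_t$, $f_t=h_t$, $\tau=\eta$ and $G=mH$. Condition on everything before step~2 of round $t$. Then $\lambda_t$, $Q_t$ and $V_t$ are fixed and each core pair is drawn with probability $1/m$, so $h_t$ has mean $\delta_t$ on $\core$. The left side of \eqref{eq:mw} therefore has expectation $\bar\delta-\bar c$, and the right side has expectation $\ell+e_\eta$.
\end{proof}

The constant $\bar c$ need not be small. It is enough that the inner loop controls its sum with the initial value. The proof uses the standard estimate for projected gradient descent \citep{Zin03}.

\begin{lemma}\label{lem:inner}
We have $(1-\gamma)\ip{\nu_0}{\bar V}+\bar c\le\E\bigl[\rho(\piout)+2\varepsilon_{\piout}\bigr]+e_\alpha$.
\end{lemma}
\begin{proof}
Fix $t$, condition on the earlier rounds, and define
\[
 F(Q)=(1-\gamma)\ip{\nu_0}{M^{\pi_t}Q}+\ip{\lambda_t}{r+\gamma PM^{\pi_t}Q-Q},
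\]
so that $F(Q_t)=(1-\gamma)\ip{\nu_0}{V_t}+c_t$. By \eqref{eq:bellman}, $F(Q^{\pi_t})=\rho(\pi_t)$. Also, $F$ is Lipschitz in the supremum norm with constant $(1-\gamma)+\gamma+1=2$. So a parameter $\theta^*\in\ball$ attaining $\varepsilon_{\pi_t}$ satisfies
\begin{equation}\label{eq:witness}
 F(\Phi\theta^*)\le\rho(\pi_t)+2\varepsilon_{\pi_t}.
\end{equation}

The three pairs appearing in $g_i$ are drawn from the three distributions under which $F$ averages $Q$. Thus $F(\Phi\theta)=\ip{\lambda_t}{r}+\ip{g}{\theta}$, where $g$ is the common mean of the $g_i$. Since $\|g_i\|_2\le2R$ and projection does not increase the distance to $\theta^*$,
\[
 2\alpha\ip{g_i}{\theta^{(i)}-\theta^*}\le\|\theta^{(i)}-\theta^*\|_2^2-\|\theta^{(i+1)}-\theta^*\|_2^2+4\alpha^2R^2 .
\]
Under our conditioning $g_i$ is independent of $\theta^{(i)}$, so it can be replaced by $g$ in expectation. Summing over $i$ and dividing by $2\alpha K$, we obtain
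\[
 \E[F(Q_t)]-F(\Phi\theta^*)=\E\bigl[\ip{g}{\theta_t-\theta^*}\bigr]\le\frac{(2D)^2}{2\alpha K}+2\alpha R^2=e_\alpha .
\]
Now add \eqref{eq:witness}, remove the conditioning, and average over $t$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Averaging Lemma~\ref{lem:core} over the run gives $\bar\delta\le B\bar\delta+2\,\IBE+2D\ecore$. Together with Lemma~\ref{lem:weights}, this shows that on all of $\Z$,
\begin{equation}\label{eq:super}
 r+\gamma P\bar V-\bar V=\bar\delta+(\bar Q-\bar V)\le\bar c+e_\eta+e_\beta+B\ell+2\,\IBE+2D\ecore .
\end{equation}
Inserting this into \eqref{eq:verify} with $\pi=\pi^*$ and $V=\bar V$ yields
\[
 \rho(\pi^*)\le(1-\gamma)\ip{\nu_0}{\bar V}+\bar c+e_\eta+e_\beta+\ip{\lambda^*}{\ell}+2\,\IBE+2D\ip{\mu^*}{\ecore}.
\]
Lemma~\ref{lem:inner} bounds the sum of the first two terms. We may assume that $\KL(\lambda^*\|\lambda_1)$ is finite, and then
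\[
 \eta T\ip{\lambda^*}{\ell}=\KL(\lambda^*\|\lambda_1)-\E\bigl[\KL(\lambda^*\|\lambda_{T+1})\bigr]\le\KL(\lambda^*\|\lambda_1).
\]
This proves the error bound.

For the number of queries, put $L=\log(m|\A|)$ and take $\lambda_1$ uniform, so that $\KL(\lambda^*\|\lambda_1)\le L$. Choose
\[
 K=\Bigl\lceil\frac{25H^2}{\varepsilon^2}\Bigr\rceil,\quad T=\lceil m^2LK\rceil,\quad
 \eta=\frac{\sqrt{2L/T}}{mH},\quad\beta=\frac{\sqrt{2L/T}}{RD},\quad\alpha=\frac{D}{R\sqrt K}.
\]
Since $RD\le H/2$, we get
\[
 \eopt\le(mH+RD)\sqrt{\frac{2L}{T}}+\frac{4RD}{\sqrt K}\le\frac{5H}{\sqrt K}\le\varepsilon .
\]
As $\varepsilon\le H$, the number of queries is $T(K+1)=O(m^2LH^4/\varepsilon^4)$, and $H\le3RD$ when $RD\ge1$.\hfill$\square$

\section{Discussion}\label{sec:disc}
We close with a comparison to the earlier proofs and two consequences of the argument. The proof above does not depend on this section.

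\paragraph{The role of the duality gap.}
The original proof evaluates the Lagrangian at two families of comparator points, splits the resulting gap into a primal and a dynamic dual regret, and checks that the terms involving two implicit variables cancel. \citet{HT24} eliminate those variables. They still write the reduced Lagrangian in two equivalent forms, prove that it equals the return at two kinds of points, and expand the suboptimality into three differences, each of which is then identified with a regret.

Here the whole decomposition is replaced by the cancellation of $\bar Q$ in \eqref{eq:super}, and none of the three lemmas mentions an optimal policy or an occupancy measure. What remains of the Lagrangian is the objective $F$ of the inner loop, used only within Lemma~\ref{lem:inner} and with $\lambda_t$ and $\pi_t$ fixed. The estimates for exponential weights and gradient descent are the same as in the earlier work, and averaging Lemma~\ref{lem:weights} against $\mu^*$ and $\lambda^*$ recovers the two primal regret bounds of \citet{NO23}. The saving comes from combining the inequalities before taking that average.

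\paragraph{Realizability assumptions.}
Theorem~\ref{thm:main} remains true with $\min\{\varepsilon_{\piout},\IBE\}$ in place of $\varepsilon_{\piout}$. In particular, the approximation error is at most $4\,\IBE+2D\ip{\mu^*}{\ecore}$.

To prove this, it suffices to find a point $\theta^*\in\ball$, determined by the earlier rounds, that satisfies \eqref{eq:witness} with $\IBE$ in place of $\varepsilon_{\pi_t}$. Put $w=\lambda_t-\mu^{\pi_t}$. Apply \eqref{eq:verify} to $\pi_t$ and $V=M^{\pi_t}Q$, and use $\ip{\mu^{\pi_t}}{V}=\ip{\mu^{\pi_t}}{Q}$, to get
\[
 F(Q)=\rho(\pi_t)+\ip{w}{\delta^{\pi_t}(Q)}.
\]
Let $\theta^*$ maximize $\ip{w}{\Phi\theta}$ over $\ball$. By \eqref{eq:split},
\[
 F(\Phi\theta^*)-\rho(\pi_t)=\ip{w}{\Phi(\theta'-\theta^*)}+\ip{w}{\xi}\le0+2\,\IBE,
\]
as required. The improvement can be a full factor of the horizon. With one state, one action, $r=\varphi=1$ and $D=(1-s)/(1-\gamma)$ for some $s\in(0,1)$, we have $\IBE=s$ and $\varepsilon_\pi=s/(1-\gamma)$.

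\paragraph{The scale of the parameters.}
The expression $\eopt$ is at least $m\sqrt{2\KL(\lambda^*\|\lambda_1)/T}$ for all $R$ and $D$. This is why a query count proportional to $R^4D^4$ for reaching $\eopt\le\varepsilon$ presupposes a lower bound on $RD$. The guarantee $\E[\rho(\pi^*)-\rho(\piout)]\le\varepsilon+\eapprox$ holds with the stated count even without one.

Indeed, \eqref{eq:split} with $\theta=0$ gives $0\le r\le RD+\IBE$. If $\IBE\ge RD$, then every policy has suboptimality at most $2\,\IBE\le\eapprox$. Otherwise $r\le2RD$, and we may assume $\varepsilon\le2RD$, as every policy is $2RD$-optimal. Then $\|h_t\|_\infty\le4mRD$, so Section~\ref{sec:analysis} applies with $H=4RD$ and gives the stated count.

\end{document}
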